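\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HDNF}{\mathcal{H}_{\mathrm{DNF}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sens}{\mathrm{sens}}

\title{Learning DNFs in Polynomial Time\\ Using Local Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with membership queries may ask for the label of any point it likes. A learner with $q$-local queries may only ask about points that differ from a training example in at most $q$ coordinates. With unrestricted queries, polynomial-size DNF formulas are learnable in polynomial time under the uniform distribution (Jackson, 1997). With local queries, the best known running time has been $n^{O(\log\log n)}$ (Awasthi, Feldman and Kanade, 2013), and polynomial time required extra assumptions on the formula.

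We show that for every $\delta>0$, all polynomial-size DNFs are learnable in polynomial time, to inverse-polynomial error, with $O(\log^{1+\delta}n)$-local queries. This holds under the uniform distribution and under every unknown bounded product distribution. We also show that the exponent $1$ is the right one: under a hardness assumption for juntas, $o(\log n)$-local queries do not suffice. Under a quantitative form of that assumption, the time needed is $n^{\Theta(\log\log n)}$ for every locality from $1$ to $\log^{1-\delta}n$.
\end{abstract}

\section{Introduction}

\textit{How far from the data must a question be?} Suppose we want to learn the rules by which a clerk approves applications. We can watch the clerk decide real cases. We can also take a real application, edit a few fields, and ask what the decision would have been. If we edit half of the fields, the form no longer describes a plausible applicant, and the clerk may have no useful answer.

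\citet{AFK} turned this distinction into a learning model. The learner receives random examples from $\{-1,1\}^n$ and may query only points within Hamming distance $q$ of one of them. The value of the model depends on whether the main achievements of unrestricted queries survive for small $q$. The best known of these is the polynomial-time algorithm of \citet{Jackson} for DNF formulas under the uniform distribution.

Two partial answers were known. Awasthi et al.\ learn every polynomial-size DNF with $O(\log n)$-local queries, in time $n^{O(\log\log n)}$. \citet{Bary} learns in polynomial time with $1$-local queries, provided that each term has \emph{evident} examples, whose neighbors reveal the whole term. To our knowledge, no polynomial-time algorithm for general DNFs was known even with $n^{0.99}$-local queries.

Our main result (Theorem~\ref{thm:main}) is such an algorithm, with almost logarithmic locality. It learns every $s$-term DNF to error $\epsilon$
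\[
\text{in time }\ \poly(n)\,(s/\epsilon)^{O(1/\delta)}
\quad\text{with }\ O\big(\log^{1+\delta}(s/\epsilon)\big)\text{-local queries.}
\]
We complement it by a reduction from learning juntas without queries (Theorem~\ref{thm:lower}). The reduction indicates that sublogarithmic locality is not enough, even under the uniform distribution. An algorithm with $1$-local queries (Theorem~\ref{thm:one}) shows that the resulting time bound is tight. For $s=n^2$, $\epsilon=1/(100n)$ and fixed $\delta>0$, the picture is as follows. The two lower bounds are conditional.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Locality & Previously & This work\\ \hline
$1\le q\le \log^{1-\delta}n$ & $n^{O(\log n)}$ & $n^{\Theta(\log\log n)}$\\
$q=o(\log n)$ & $n^{O(\log n)}$ & not polynomial\\
$q\ge\log^{1+\delta}n$ & $n^{O(\log\log n)}$ & polynomial\\ \hline
\end{tabular}
\end{center}

Thus, under our assumption, the locality needed for polynomial time is $\log^{1+o(1)}n$. We do not settle whether $O(\log n)$ itself suffices, which is the form in which Awasthi et al.\ raised the question.

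\section{Previous Work}

\subsection{PAC}
The problem of learning DNFs goes back to \citet{Valiant}. From uniform random examples alone, the best known running time is $n^{O(\log n)}$ \citep{Verbeurgt}. A basic obstacle is the class of $k$-juntas, the functions that depend on $k$ unknown variables out of $N$. Exhaustive search tries $\binom Nk$ sets, and the known improvements change only the constant in the exponent \citep{MOS,GValiant}. Statistical query algorithms provably need $\binom Nk^{\Omega(1)}$ queries or inverse tolerance \citep{BFJKMR}.

\subsection{Membership Queries}
With unrestricted queries one can find all large Fourier coefficients of a function in polynomial time \citep{GL,KM}. That search groups the coefficients by their restriction to the first $j$ coordinates, for $j=1,\dots,n$. Weighing a group requires resampling those $j$ coordinates, so the locality is linear in $n$. Jackson combined the search with boosting. \citet{KST} and \citet{Feldman} later showed that the large coefficients of the target alone are enough to reconstruct a DNF. We use Feldman's version as a black box.

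\subsection{Local Membership Queries}
Awasthi et al.\ keep the search local by growing sets $U$ one variable at a time, and weighing all coefficients that contain $U$. These groups overlap. Their number is bounded through the Fourier tail estimate of \citet{Mansour}, and this is the source of the $\log\log n$ in the exponent. We use the same tail estimate. Our search differs in that it also \emph{excludes} variables, chosen adaptively, and allows groups to overlap only at steps where the weight drops sharply.

On the negative side, \citet{BDS} showed that when the distribution is arbitrary, $n^{0.99}$-local queries do not help to learn DNFs. Some assumption on the distribution is therefore needed. Their reduction places the examples on a code and labels the nearby points by $1$. Awasthi et al.\ had used codes to show that $O(1)$-local queries do not help in \emph{agnostic} learning under the uniform distribution. Our lower bound borrows from both. Its target is an exact DNF and its distribution is exactly uniform.

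\subsection{Other Related Work}
\citet{BMOS} learn DNFs in polynomial time from a long random walk, which travels far from its starting point. \citet{Gheorghiu} recently gave a polynomial-time agnostic learner for DNFs at constant error, using unrestricted queries. Isolating a heavy string by a few well-chosen coordinates is also a theme in population recovery \citep{WY}. Our $1$-local algorithm uses minimal sets of flips, as in the monotone theory of \citet{Bshouty}, the coding argument of \citet{PPZ}, and the final filtering step of \citet{Bary}.

\section{Setting}

\subsection{The PAC Model}
The instance space is $\{-1,1\}^n$ and the labels are $0$ and $1$. The learner draws independent examples $(\x,h^\star(\x))$ with $\x\sim\cD$, where $h^\star$ is an unknown member of a known class. The \emph{loss} of a hypothesis $\hat h$ is $\prob_{\x\sim\cD}[\hat h(\x)\ne h^\star(\x)]$.

\begin{definition}[Learning algorithm]
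An algorithm \textbf{learns} a class in time $t$ if, given $\epsilon$, it runs in time $t$ and with probability at least $3/4$ returns a hypothesis of loss at most $\epsilon$ that can be evaluated in time $t$.
\end{definition}

\subsection{(Local) Membership Queries Model}
\begin{definition}[Local query]
A request for the value $h^\star(\y)$ is \textbf{$q$-local} if $\y$ is within Hamming distance $q$ of one of the random examples drawn by the learner.
\end{definition}
Queried points do not count as examples, so local queries cannot be chained. As in \citet{AFK}, $q$ may depend on $\epsilon$ and on the size of the target.

\subsubsection*{Learning Under Product Distributions}
A product distribution is \textbf{$c$-bounded} if each coordinate takes each of its two values with probability at least $c$. The case $c=1/2$ is the uniform distribution. We fix $c\in(0,1/2]$, and implicit constants may depend on it. The learner knows $c$ but not the distribution.

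\section{Learning DNFs Using Local MQ}

\subsection{Definitions and Notations}
An \textbf{$s$-term DNF} is a disjunction of at most $s$ conjunctions of literals. The \emph{width} of a term is its number of literals. As in \citet{Bary}, $\HDNF$ is the class of $n^2$-term DNFs. We assume $s\ge2$ and $\epsilon\le1/2$, and the learner is given $s$. We write $\log$ for the base-$2$ logarithm and $\x^{\oplus B}$ for $\x$ with the coordinates in $B$ flipped.

Put $f=2h^\star-1$. For a product distribution $\cP$ with means $\mu_i$, let
\[
\sigma_i=\sqrt{1-\mu_i^2},\qquad
\phi_S(\x)=\prod_{i\in S}\frac{x_i-\mu_i}{\sigma_i},\qquad
\hat f(S)=\E_{\cP}[f\phi_S].
\]
The functions $\phi_S$, $S\subseteq[n]$, form an orthonormal basis, so $\sum_S\hat f(S)^2=1$.

\begin{definition}[Bucket]
For $U\subseteq J\subseteq[n]$, the \textbf{bucket} $v=(J,U)$ is the family of all sets $S$ with $S\cap J=U$. Its \textbf{weight} is $W(v)=\sum_{S\in v}\hat f(S)^2$. A coordinate $i\notin J$ divides $v$ into the two \textbf{halves}
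\[
v_{i,0}=(J\cup\{i\},\,U),\qquad v_{i,1}=(J\cup\{i\},\,U\cup\{i\}).
\]
\end{definition}

We rely on two published results.

\begin{fact}[\citealp{Mansour}]\label{fact:mansour}
There is an absolute constant $C$ with the following property. If $f$ is a DNF whose terms have width at most $w$, and $0<\eta\le1/2$, then under the uniform distribution $\sum_{|S|>Cw\log(1/\eta)}\hat f(S)^2\le\eta$.
\end{fact}

\begin{fact}[\citealp{Feldman}, Sections 3 and 4]\label{fact:feldman}
There are a constant $a=a(c)\ge1$ and a randomized algorithm with the following property. Let $f$ be an $s$-term DNF, let $\cP$ be $c$-bounded, and let $\gamma=(\epsilon/s)^a$. The algorithm is given $\cP,s,\epsilon$ and a vector $\tilde f$ with $O(\gamma^{-2})$ nonzero entries such that $|\tilde f(S)-\hat f(S)|\le\gamma$ for all $S$. It has no other access to $f$. In time $\poly(n,s/\epsilon)$, with probability at least $0.99$, it returns an efficiently evaluable hypothesis of loss at most $\epsilon/2$ under $\cP$.
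\end{fact}

\subsection{Upper Bounds}

We give two algorithms. The first runs in polynomial time. By Fact~\ref{fact:feldman}, it only has to find the large Fourier coefficients of the target. We prepare for it with two standard claims, proved here in the form we need.

\begin{claim}\label{claim:tail}
For $0<\eta\le1/2$ there is $\Delta=O(\log^2(s/\eta))$ such that every $s$-term DNF satisfies $\sum_{|S|>\Delta}\hat f(S)^2\le\eta$ under every $c$-bounded $\cP$.
\end{claim}

\begin{proof}
Start with the uniform distribution. Deleting the terms wider than $w=\lceil\log(32s/\eta)\rceil$ gives a function $f'$ with $\E(f-f')^2\le4s2^{-w}\le\eta/8$. Put $d=Cw\log(8/\eta)$. By Fact~\ref{fact:mansour}, the weight of $f$ above degree $d$ is at most $2(\eta/8)+2(\eta/8)=\eta/2$.

Now let $\cP$ be $c$-bounded. We can sample from it in two stages. First, each coordinate is independently left free with probability $2c$, and is otherwise fixed to a suitably biased random value. Then the free coordinates are set uniformly. Let $f_\rho$ be the $s$-term DNF that remains after the first stage.

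After the first stage, $\phi_{\{i\}}$ has the form $a_i+b_ix_i$, where $b_i=1/\sigma_i$ if $i$ is free and $b_i=0$ otherwise. The pairs $(a_i,b_i)$ are independent, and
\[
\E a_i=0,\qquad \E[a_i^2+b_i^2]=1,\qquad r_i:=\E b_i^2\ge2c.
\]
The uniform Fourier coefficient of $f_\rho$ at $U$ is $\sum_{S\supseteq U}\hat f(S)\prod_{i\in U}b_i\prod_{i\in S\setminus U}a_i$. When we square it and take expectations, the cross terms vanish, and what remains is
\[
\sum_{S\supseteq U}\hat f(S)^2\prod_{i\in U}r_i\prod_{i\in S\setminus U}(1-r_i).
\]
Summing over $|U|>d$ gives $\sum_S\hat f(S)^2\,\prob[X_S>d]\le\eta/2$, where $X_S$ is a sum of independent Bernoulli variables with means $r_i$, $i\in S$. If $|S|>\Delta:=(d+4)/c$, then $\E X_S>2d+8$, and Chebyshev's inequality gives $\prob[X_S>d]\ge1/2$. The claim follows.
\end{proof}

\begin{claim}\label{claim:estimate}
Let $\cP$ be a known product distribution with $|\cD(\x)/\cP(\x)-1|\le\xi\le1$ for all $\x$. Using $O(\xi^{-2}\log(1/\beta))$ examples from $\cD$ and as many $|J|$-local queries, we can estimate $W(J,U)$ to within $2\xi$ with probability $1-\beta$. The same holds for a single coefficient $\hat f(S)$, with no queries.
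\end{claim}

\begin{proof}
Given $\x$, obtain $\y$ by resampling the coordinates in $J$ from $\cP$, and let
\[
Y=f(\x)f(\y)\phi_U(\x)\phi_U(\y).
\]
Suppose first that $\x\sim\cP$. Averaging $f\phi_U$ over the coordinates in $J$ gives the function $g=\sum_{S\cap J=U}\hat f(S)\phi_{S\setminus J}$. Hence $\E Y=\E g^2=W(J,U)$. Also $\E Y^2=1$, because $\phi_U(\x)$ and $\phi_U(\y)$ are independent.

If instead $\x\sim\cD$, the mean moves by at most $\xi\,\E_\cP|Y|\le\xi$ and the second moment is at most $2$. A median of means gives the estimate. For $\hat f(S)$, apply the same argument to $Y=f(\x)\phi_S(\x)$.
\end{proof}

The locality of a search over buckets is therefore the largest $|J|$ that it uses. To keep $|J|$ small, we make every new coordinate reduce the weight. Fix a parameter $K\ge4$.
\begin{itemize}
\item If some coordinate leaves at least a $1/K$ fraction of the weight in each half, we \emph{split} on it. The two halves are disjoint, so no weight is counted twice.
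\item Otherwise every coordinate has a heavy half and a light half. Exactly one set lies in all the heavy halves, and we record it. Every other set lies in some light half, so we \emph{jump} to all of the light halves.
\end{itemize}
The light halves overlap. For a DNF, however, a jump multiplies the total weight only by a polylogarithmic factor, while it divides the weight of each bucket by about $K$. If $K$ is a small power of the logarithm, these two factors are polynomially related, and the whole search has polynomial size.

\begin{algorithm}[ht]
\caption{Find the large Fourier coefficients}\label{alg:search}
\textbf{Input:} $\tau\in(0,1)$, $K\ge4$, and estimates $\tilde W$ of bucket weights\\
\textbf{Output:} a list of subsets of $[n]$
\begin{algorithmic}
\STATE place the bucket $(\emptyset,\emptyset)$ in a queue
\WHILE{the queue is not empty}
\STATE remove a bucket $v=(J,U)$ from the queue
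\STATE for each $i\notin J$, let $v_i^-$ be the half with the smaller estimate and $v_i^+$ the other
\IF{$\tilde W(v_i^-)\ge\tilde W(v)/K$ for some $i\notin J$}
\STATE \emph{(split)} choose one such $i$; the candidates are $v_i^-$ and $v_i^+$
\ELSE
\STATE output the set $U\cup\{i\notin J: v_i^+=v_{i,1}\}$
\STATE \emph{(jump)} the candidates are $v_i^-$ for all $i\notin J$
\ENDIF
\STATE add to the queue each candidate $u$ with $\tilde W(u)\ge3\tau/4$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:search}
Suppose that $\sum_{|S|>\Delta}\hat f(S)^2\le\tau/4$ for some $\Delta\ge1$, and that all estimates are correct to within $\zeta=\tau/(8K)$. Put
\[
j^\ast=2K\ln(2/\tau),\qquad \ell^\ast=\frac{\log(2/\tau)}{\log(K/2)}.
\]
Then Algorithm~\ref{alg:search} has the following properties.
\begin{enumerate}
\item Every queued bucket $(J,U)$ has $|J|\le j^\ast$.
\item At most $(j^\ast+1)\,\frac2\tau\,(2\Delta)^{\ell^\ast}$ buckets are queued, counting repetitions.
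\item Every set $S$ with $\hat f(S)^2\ge\tau$ is output.
\end{enumerate}
\end{claim}

\begin{proof}
View the queued buckets as a tree, in which the children of $v$ are its queued candidates. The depth of $(J,U)$ is $|J|$. Every node has $W(v)\ge3\tau/4-\zeta\ge\tau/2$, and therefore $\zeta\le W(v)/(4K)$.

\emph{Depth.} At a split, both halves have weight at least $W(v)/K-2\zeta\ge W(v)/(2K)$. Their weights add up to $W(v)$, so each is at most $(1-\frac1{2K})W(v)$. At a jump, every $i\notin J$ satisfies
\begin{equation}\label{eq:jump}
W(v_i^-)\le\frac{W(v)}K+2\zeta\le\frac2K\,W(v)\le\frac12W(v).
\end{equation}
So a node at depth $j$ has $\tau/2\le W(v)\le e^{-j/(2K)}$, which proves the first item. Let $\ell(v)$ be the number of jumps on the path from the root to $v$. By (\ref{eq:jump}) we also have $\tau/2\le(2/K)^{\ell(v)}$, that is, $\ell(v)\le\ell^\ast$.

\emph{Size.} Suppose that the algorithm jumps at $v$, and let $I$ be the set of $i$ for which $v_i^-$ is queued. By (\ref{eq:jump}), $v_i^-$ is truly a lighter half. For $i\in I$ this gives
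\[
W(v_{i,1})\ge W(v_i^-)\ge\tau/2.
\]
The sets of size greater than $\Delta$ have total weight at most $\tau/4$. Hence at least half of $W(v_{i,1})$ comes from sets of size at most $\Delta$, and
\begin{equation}\label{eq:overlap}
\sum_{i\in I}W(v_i^-)\le\sum_{i\in I}W(v_{i,1})
\le2\sum_{S\in v,\ |S|\le\Delta}|S\cap I|\,\hat f(S)^2\le2\Delta\,W(v).
\end{equation}
Define $\Phi(v)=W(v)(2\Delta)^{-\ell(v)}$. The sum of $\Phi$ over the children of $v$ is at most $\Phi(v)$. At a split this holds because the halves are disjoint, and at a jump it is (\ref{eq:overlap}). So $\Phi$ sums to at most $1$ on each level of the tree. Every node has $\Phi(v)\ge\frac\tau2(2\Delta)^{-\ell^\ast}$, and there are at most $j^\ast+1$ levels. This proves the second item.

\emph{Completeness.} Let $\hat f(S)^2\ge\tau$, and let $v$ be a deepest node that contains $S$. Such a node exists, since the root contains $S$. A candidate of $v$ that contained $S$ would have estimate at least $\tau-\zeta\ge3\tau/4$ and would be queued. So no candidate contains $S$. The candidates at a split cover $v$, so the algorithm jumps at $v$, and $S\in v_i^+$ for all $i\notin J$. Then $S$ is the set output at $v$.
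\end{proof}

\begin{theorem}\label{thm:main}
Let $L=\log(s/\epsilon)$ and $K\ge4$. Under $c$-bounded product distributions, $s$-term DNFs are learnable with $O(KL)$-local queries in time
\[
\poly(n,K)\cdot(s/\epsilon)^{O\left(1+\frac{\log L}{\log K}\right)}.
\]
In particular, for every $\delta\in(0,1]$ they are learnable with $O(\log^{1+\delta}(s/\epsilon))$-local queries in time $\poly(n)\,(s/\epsilon)^{O(1/\delta)}$.
\end{theorem}

\begin{proof}
Take $\gamma$ from Fact~\ref{fact:feldman}, and put $\tau=\gamma^2$ and $\xi=\tau/(16K)$. Then $\log(2/\tau)=O(L)$. Claim~\ref{claim:tail} with $\eta=\tau/4$ gives $\Delta=O(L^2)$. The learner performs four steps, each with failure probability at most $0.01$.

First, it estimates each marginal of $\cD$ to within $c\xi/(4n)$ and clips the estimate to $[c,1-c]$. The resulting product distribution $\cP$ is $c$-bounded. The ratio $\cD(\x)/\cP(\x)$ is a product of $n$ factors in $[1-\frac\xi{4n},1+\frac\xi{4n}]$, so it is within $\xi$ of $1$. All Fourier coefficients are taken with respect to $\cP$.

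Second, it runs Algorithm~\ref{alg:search}, with estimates of accuracy $2\xi=\zeta$ from Claim~\ref{claim:estimate}. It aborts if either of the first two bounds in Claim~\ref{claim:search} is about to be exceeded. Every query is therefore $(j^\ast+1)$-local, and $j^\ast+1=O(KL)$. The number of buckets is at most
\[
M=(j^\ast+1)\,\frac2\tau\,(2\Delta)^{\ell^\ast}
\le K\cdot2^{O(L)}\cdot L^{O(L/\log K)}
=K\cdot(s/\epsilon)^{O\left(1+\frac{\log L}{\log K}\right)}.
\]
At most $(2n+1)M$ estimates are needed, so we take $\beta=0.01/((2n+1)M)$. If all of them are accurate, the search does not abort. It then lists at most $M$ sets, including every $S$ with $|\hat f(S)|\ge\gamma$.

Third, the learner estimates each listed coefficient to within $2\xi\le\gamma/4$. It keeps the estimates of absolute value at least $\gamma/2$ and sets all other entries of $\tilde f$ to zero. Then $|\tilde f(S)-\hat f(S)|\le\gamma$ for every $S$. Each kept set has $|\hat f(S)|\ge\gamma/4$, so at most $16/\gamma^2$ are kept.

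Finally, it applies Fact~\ref{fact:feldman}. The hypothesis has loss at most $\epsilon/2$ under $\cP$, and so at most $(1+\xi)\epsilon/2\le\epsilon$ under $\cD$. The total time is $\poly(n,K,s/\epsilon,M)$. For the last statement of the theorem, take $K=\max\{4,L^\delta\}$.
\end{proof}

\begin{remark}
For $s/\epsilon=\poly(n)$, the choice $K=4$ recovers the bounds of \citet{AFK}. Any locality $\omega(\log n)$ already gives time $n^{o(\log\log n)}$.
\end{remark}

Our second algorithm shows what can be done at the other end of the range, with $1$-local queries. Call a coordinate \emph{sensitive} at $\x$ if flipping it changes $h^\star(\x)$, and let $\sens(\x)$ be the number of such coordinates. The sensitive coordinates of an example can be found with $n$ queries, all $1$-local. The next claim is the argument of \citet{PPZ}, applied to a product distribution.

\begin{claim}\label{claim:sens}
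For $0<\beta\le1/2$ there is $m=O(\log^2(s/\beta))$ such that $\prob_{\x\sim\cD}[\sens(\x)>m]\le\beta$ for every $s$-term DNF and every $c$-bounded $\cD$.
\end{claim}

\begin{proof}
A point that violates at most one literal of a term satisfies one of the two halves of that term. So for a suitable $d=O(\log(s/\beta))$, the probability that $\x$ or a neighbor of $\x$ satisfies a term wider than $d$ is at most $2s(1-c)^{\lfloor d/2\rfloor}\le\beta/2$. It remains to prove the bound $\beta/2$ for DNFs of width at most $d$. There, every positive point has $\sens(\x)\le d$.

For the negative points, consider assigning the variables one at a time in random order. Call a variable \emph{forced} if one of its values would complete a satisfied term. A forced variable receives the other value, chosen arbitrarily if both values would complete a term. Every other variable is drawn from its marginal.

Fix a negative $\x$. If $k$ variables are forced when $\x$ is assigned in the chosen order, the process produces $\x$ with probability at least $\cD(\x)(1-c)^{-k}\ge\cD(\x)e^{ck}$. For each sensitive coordinate there is a term that $\x$ violates only in that coordinate. The coordinate comes last in that term with probability at least $1/d$, and it is then forced. So $\E k\ge\sens(\x)/d$, and by Jensen's inequality
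\[
\sum_{\x:\,h^\star(\x)=0}\cD(\x)\,e^{c\,\sens(\x)/d}\le1.
\]
Markov's inequality with $m=(d/c)\ln(2/\beta)\ge d$ completes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Grow terms from sensitive coordinates}\label{alg:grow}
\textbf{Input:} integers $w,M,m_1,m_2$\\
\textbf{Output:} a DNF formula $H$
\begin{algorithmic}
\STATE start with no terms in $H$
\FOR{$M$ independent runs}
\STATE let $U$ be the empty conjunction and add it to $H$
\FOR{$w$ rounds}
\STATE among $m_1$ fresh examples, find the first positive $\y$ that satisfies $U$ and has a sensitive coordinate outside $U$; if there is none, end the run
\STATE let $Q$ be the set of sensitive coordinates of $\y$ outside $U$
\STATE choose $b\in\{1,\dots,|Q|\}$ uniformly, and then a uniform $b$-subset of $Q$
\STATE extend $U$ by the literals of $\y$ on this subset, and add the new $U$ to $H$
\ENDFOR
\ENDFOR
\STATE draw $m_2$ fresh examples and delete from $H$ every term satisfied by a negative one
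\RETURN $H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Under $c$-bounded product distributions, $s$-term DNFs are learnable with $1$-local queries in time $\poly(n)\,(\log(ns/\epsilon))^{O(\log(s/\epsilon))}$. For $s/\epsilon=\poly(n)$ this is $n^{O(\log\log n)}$.
\end{theorem}

\begin{proof}
Let $\lambda=\log(ns/\epsilon)\ge2$ and $w=\lceil c^{-1}\ln(2s/\epsilon)\rceil$. The terms wider than $w$ have total probability at most $\epsilon/2$. For a constant $A$ chosen below, put
\[
\eta=\lambda^{-Aw},\qquad \eta'=\eta\Big(\frac c{2w}\Big)^w.
\]
Take $m\ge w$ from Claim~\ref{claim:sens} with $\beta=\eta'/(2n)$, and let $p=c/(8m^2)$. We run Algorithm~\ref{alg:grow} with
\[
M=\lceil p^{-2w}\ln(20s)\rceil,\qquad m_1=\lceil1/\eta'\rceil,\qquad m_2=\Big\lceil\frac{2M'}\epsilon\ln(20M')\Big\rceil,
\]
where $M'=(w+1)M$ bounds the number of terms in $H$.

We have $m=O(A^2\lambda^4)$. Hence $20sm_2\le(A\lambda)^{C'w}\le\lambda^{C'(1+\log A)w}$ for a constant $C'$ that does not depend on $A$. We fix $A$ large enough that $20sm_2\eta\le1$. The running time is then $\poly(n)\lambda^{O(w)}$.

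For a conjunction $U$, let $z(U)$ be the probability of a negative example that satisfies $U$. Fix a term $T$ of the target of width at most $w$. Suppose that a round starts with a sub-conjunction $U$ of $T$ for which $z=z(U)\ge\eta$. We show that there is a set $B$ of $b\ge1$ further coordinates of $T$, determined by $U$, such that the round adds exactly the literals of $T$ on $B$ with probability at least $p^{2b}$.

Let $\x$ be negative and satisfy $U$. Flipping all coordinates where $\x$ violates $T$ makes it positive. Let $B(\x)$ be an inclusion-minimal subset of those coordinates with this property. At the point $\x^{\oplus B(\x)}$, every coordinate of $B(\x)$ is sensitive and agrees with $T$, and $U$ is satisfied. There are at most $w^b$ possible sets of size $b$. So some set $B$, of size $b\ge1$, equals $B(\x)$ on an event of probability at least $z(2w)^{-b}$.

The corresponding points $\y=\x^{\oplus B}$ have total probability at least $z(c/2w)^b\ge\eta'$. By the choice of $m$, those with $\sens(\y)\le m$ have total probability at least $\frac z2(c/2w)^b$.

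On the other hand, every point that the round can accept is a positive neighbor of a negative point satisfying $U$. Such points have total probability at most $(mz+n\beta)/c\le2mz/c$. The round accepts some example with probability at least $1/2$. It therefore picks one of the points $\y$ above, and then the subset $B$, with probability at least
\[
\frac12\cdot\frac{\frac z2(c/2w)^b}{2mz/c}\cdot m^{-b-1}
=\frac c{8m^2}\Big(\frac c{2wm}\Big)^b\ge p^{2b}.
\]

The sizes $b$ of successive rounds add up to at most $w$, and $z(T)=0$. So with probability at least $p^{2w}$, a run produces a sub-conjunction $U_T$ of $T$ with $z(U_T)<\eta$. Each of the following three events now fails with probability at most $1/20$:
\begin{itemize}
\item every term $T$ of width at most $w$ gets such a $U_T$ in one of the $M$ runs;
\item none of these (at most $s$) conjunctions is deleted, since $sm_2\eta\le1/20$;
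\item every $U$ in $H$ with $z(U)>\epsilon/(2M')$ is deleted.
\end{itemize}
When all three hold, false negatives and false positives each have probability at most $\epsilon/2$.
\end{proof}

\subsection{A Lower Bound}

We now show that a fast learner with sublogarithmic locality would yield a fast learner for juntas that uses no queries. All distributions in this subsection are uniform.

\begin{definition}
A \textbf{$k$-junta} is a function that depends on at most $k$ of its variables. For integers $k\ge4$ and $q\ge1$, let
\[
r=\Big\lceil\log\sum_{j\le2q}\binom kj\Big\rceil,\qquad N(k,q)=k\lfloor k/r\rfloor.
\]
\end{definition}
Note that $1\le r\le k$, so $k\le N(k,q)\le k^2\le2^k$.

\begin{theorem}\label{thm:lower}
Let $n=2^k$. Suppose that $\HDNF$ over $n$ variables is learnable to error $1/(100n)$ with $q$-local queries in time $t$. Then $k$-juntas over $N(k,q)$ variables are learnable to error $1/10$, from random examples alone, in time $2^{O(k)}t^2$.
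\end{theorem}

The idea is to make the junta visible only on a set of isolated points. That set must be dense enough that the learner cannot ignore it, and its complement must have a small DNF. The next claim provides such sets.

\begin{claim}\label{claim:code}
Let $N=N(k,q)$. There is a partition of $\{-1,1\}^N$ into at most $2^k$ cells of equal size, such that the cell of a point can be computed in time $2^{O(k)}$ and the following holds. For a cell $C$ and a $k$-junta $g$, let $h_C$ equal $g$ on $C$ and $1$ elsewhere. Then:
\begin{enumerate}
\item $h_C$ is a DNF with at most $(k+1)2^k$ terms.
\item Using random examples of $g$, we can produce a uniform example $\x$ in expected time $2^{O(k)}$, together with a description of $h_C$ on the whole ball of radius $q$ around $\x$.
\end{enumerate}
\end{claim}

\begin{proof}
Identify $\{-1,1\}$ with $\mathbb F_2$. Build an $r\times k$ matrix $H$ greedily, as in the Gilbert--Varshamov bound, so that no column is a sum of at most $2q-1$ earlier columns (including the empty sum). Fewer than $2^r$ vectors are excluded at each step, so this succeeds, in time $2^{O(k)}$. Every nonzero vector in the kernel of $H$ has weight greater than $2q$.

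Divide the $N$ coordinates into $\lfloor k/r\rfloor$ blocks of length $k$. Put two points in the same cell if, in every block, they have the same image under $H$. The cells are the cosets of a subspace, and there are at most $2^{r\lfloor k/r\rfloor}\le2^k$ of them. Distinct points of a cell are at distance greater than $2q$.

The function $h_C$ is the disjunction of $g$ and of one test per block, stating that the block has the wrong image. Each of these at most $k+1$ functions depends on at most $k$ variables, so it has a DNF with at most $2^k$ terms. This proves the first item.

For the second item, draw a uniform point $\mathbf u$. Find a nearest point $\mathbf a\in C$ by exhaustive search in each block. If the distance exceeds $q$, return $\x=\mathbf u$; then $h_C$ is $1$ on its whole ball. Otherwise write $\mathbf u=\mathbf a^{\oplus B}$ with $|B|\le q$. Draw examples of $g$ until one of them, $(\y,g(\y))$, has $\y\in C$, and return $\x=\y^{\oplus B}$. This takes at most $2^k$ draws in expectation.

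The balls of radius $q$ around the points of $C$ are disjoint. So in the second case $\mathbf a$ is uniform in $C$ and independent of $B$, and replacing it by $\y$ does not change the distribution. Thus $\x$ is uniform. The only point of $C$ within distance $q$ of $\x$ is $\y$. Its label $g(\y)$ is known, and all other points of the ball have label $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cA$ be the local learner and let $g$ be the unknown junta. Pad each point with $n-N$ uniform dummy coordinates. Since $(k+1)2^k\le n^2$, every $h_C$ belongs to $\HDNF$. By Claim~\ref{claim:code} we can simulate the examples of $\cA$ and answer all of its $q$-local queries exactly.

A cell has probability at least $1/n$. So a hypothesis with loss at most $1/(100n)$ for $h_C$ disagrees with $g$ on at most a $1/100$ fraction of the padded cell. For each cell, run $\cA$ independently $O(k)$ times, and keep the hypothesis that does best on $O(k)$ fresh examples from the padded cell. By Hoeffding's inequality, with probability at least $1-2^{-k}/100$ it errs on at most a $1/50$ fraction of that cell.

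To classify a point, use the hypothesis of its cell, with the dummy coordinates set to a string drawn once at random. If all cells succeeded, the expected loss over that string is at most $1/50$, so the loss is at most $1/10$ with probability at least $4/5$.

The expected running time is $2^{O(k)}t^2$, and we stop after $100$ times this bound. The total failure probability is at most $\frac15+\frac1{100}+\frac1{100}<\frac14$.
\end{proof}

To draw conclusions, we need juntas to be hard when $N$ lies between $\omega(k)$ and $k^2$.

\begin{assumption}\label{assume}
Consider learning $k$-juntas over $N=N(k)\le k^2$ variables to error $1/10$ from uniform random examples.
\begin{enumerate}
\item[(a)] If $N/k\to\infty$, this cannot be done in time $2^{O(k)}$.
\item[(b)] If $N\ge k^{1+\alpha}$ for a constant $\alpha>0$, this cannot be done in time $k^{o(k)}$.
\end{enumerate}
\end{assumption}

Both parts hold if the exponent of exhaustive search, $\log\binom Nk$, is optimal up to a constant factor. This is true for statistical query algorithms, since the $\binom Nk$ parities of size $k$ are pairwise orthogonal \citep{BFJKMR}. The range of parameters differs from the more familiar $k=O(\log N)$, and we do not know a reduction from that range to ours.

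\begin{corollary}
Consider learning $\HDNF$ to error $1/(100n)$ under the uniform distribution.
\begin{enumerate}
\item Under Assumption~\ref{assume}(a), there is no polynomial-time algorithm with $o(\log n)$-local queries.
\item Under Assumption~\ref{assume}(b), for every fixed $\delta\in(0,1)$ there is no algorithm with $\log^{1-\delta}n$-local queries that runs in time $n^{o(\log\log n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $2q\le k$ we have $r\le2q\log(ek/2q)+1$. If $q=o(k)$, then $r=o(k)$ and $N(k,q)/k\to\infty$, while polynomial time in $n=2^k$ is $2^{O(k)}$. If $q\le k^{1-\delta}$, then $N(k,q)\ge k^{1+\delta/2}$ for large $k$, while $n^{o(\log\log n)}=k^{o(k)}$. In both cases Theorem~\ref{thm:lower} contradicts the assumption.
\end{proof}

\section{Conclusion and Future Work}
Learning DNFs in polynomial time under bounded product distributions does not require queries far from the data. It is enough to change $\log^{1+\delta}n$ coordinates of a real example. If juntas are hard in the sense of Assumption~\ref{assume}, changing $o(\log n)$ coordinates is not enough. Under the same assumption, changing $\log^{1-\delta}n$ coordinates is no better than changing one, up to a constant factor in the exponent of the running time. This also bears on a closing question of \citet{Bary}, by exhibiting a limitation of $O(1)$-local queries on a natural class under a natural distribution.

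Three questions remain open. Does locality exactly $O(\log n)$ allow polynomial time? Our lower bound uses inverse-polynomial error; do $1$-local queries allow polynomial time when the error is constant? And does Theorem~\ref{thm:main} extend from product distributions to the locally smooth distributions of \citet{AFK}?

\end{document}
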